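# Circular Cone Monotonicity with Two Angles and Muckenhoupt Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** A function $f$ is circular cone monotone when $f^{\mathcal L_\theta}$ turns increments in $\mathcal L_\theta$ into increments in the same cone. We ask what happens if the second cone may be a wider circular cone $\mathcal L_\phi$, $\phi<90^\circ$. In dimension at least three we determine all such $f$, with no regularity assumed. For functions on the whole line, some $\phi$ works exactly when $f$ is a primitive of a one-sided $A_1$ weight ($\theta<45^\circ$) or of a Muckenhoupt $A_1$ weight ($\theta=45^\circ$). For $\theta>45^\circ$ a further condition appears. When $\theta=45^\circ$, the least $\phi$ also bounds the failure of matrix monotonicity in every size, sharply up to absolute constants. In particular, every SOC-monotone function satisfies $\|f(X)-f(Y)\|_1\le 10\operatorname{tr}(f(X)-f(Y))$ for symmetric matrices $X\succeq Y$ of any size with spectra in its domain.

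**Keywords** Circular cone · Circular cone monotonicity · Muckenhoupt weight · Matrix monotone function

**Mathematics Subject Classification (2020)** 26A48 · 42B25 · 47A55 · 47A63

## 1 Introduction

Let $n\ge3$. The circular cone with half-aperture angle $\theta\in(0,90^\circ)$ is
$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \cos\theta\,\|x\|\le x_1\},$$
and $\mathcal L_{45^\circ}$ is the second-order cone (SOC). By [14], each $x$ factors as $x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)}$, where
$$\lambda_1(x)=x_1-\|x_2\|\cot\theta,\qquad \lambda_2(x)=x_1+\|x_2\|\tan\theta,$$
$$u_x^{(1)}=\sin\theta\,(\sin\theta,-\cos\theta\,\bar x_2),\qquad u_x^{(2)}=\cos\theta\,(\cos\theta,\sin\theta\,\bar x_2).$$
Here $\bar x_2=x_2/\|x_2\|$, or any unit vector if $x_2=0$. Let $J$ be an open interval and $S$ the convex set of all $x$ with $\lambda_1(x),\lambda_2(x)\in J$. A function $f:J\to\mathbb R$ induces the map
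$$f^{\mathcal L_\theta}(x):=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)},\qquad x\in S,$$
written $f^{\rm soc}$ when $\theta=45^\circ$.

Zhou and Chen [15] compare two properties: $\mathcal L_\theta$-monotonicity of $f$, which depends on the angle, and monotonicity of $f^{\mathcal L_\theta}$, which does not. We connect them through a second angle $\phi\in[\theta,90^\circ]$. Call $f$ **$(\theta,\phi)$-monotone** on $J$ if
$$x,y\in S,\quad x-y\in\mathcal L_\theta\quad\Longrightarrow\quad f^{\mathcal L_\theta}(x)-f^{\mathcal L_\theta}(y)\in\mathcal L_\phi. \tag{1}$$
For $\phi=\theta$ this is $\mathcal L_\theta$-monotonicity. For $\phi=90^\circ$ the target is a half-space. If moreover $\theta\le45^\circ$, both spectral values increase along $\mathcal L_\theta$, so (1) says that $f$ is nondecreasing. For locally Lipschitz $f$, that is equivalent to monotonicity of $f^{\mathcal L_\theta}$ [15, Theorem 3.3]. Our question concerns the range between these ends: *which functions become monotone after the target cone is widened, and what does the necessary widening measure?*

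Section 2 answers the first half. On $J=\mathbb R$ the answer is given by the weights of Muckenhoupt [9] and Sawyer [13], and it changes at $\theta=45^\circ$ (Theorem 2.2). For $\theta=45^\circ$, every other interval is reduced to the line by an SOC-monotone change of variable (Theorem 2.3).

Section 3 answers the second half for $\theta=45^\circ$. SOC-monotone functions are the matrix monotone functions of order two [6, 11], and they need not be matrix monotone of order three [8]. We show that the angle nevertheless controls matrices of every size. Among $(45^\circ,\phi)$-monotone functions and $m\times m$ matrices $X\succeq Y$, the worst ratio of the trace norm of $f(X)-f(Y)$ to its trace is, up to absolute constants,
$$1+(\tan\phi-1)\log m .$$

The closest earlier estimate is due to Nazarov and Peller [10]. For Lipschitz $f$ it gives $\|f(X)-f(Y)\|_1\le C\|f\|_{\rm Lip}\log m\,\|X-Y\|_1$; see [4, 12] for the weak-type and Schatten versions and [2] for convex and concave functions. The Lipschitz estimates bound our ratio by $C(\sup f'/\inf f')\log m$. The quotient $\sup f'/\inf f'$ is at least the smallest admissible $\tan\phi$, and it is infinite already for $\sqrt t$. Our Lemma 3.3 refines the partition argument of [10].

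We close the introduction with notation. Put $e=(1,0,\dots,0)$ and $f^{[1]}(s,t)=\frac{f(t)-f(s)}{t-s}$, with $f^{[1]}(t,t)=f'(t)$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|_p$ for Schatten norms. Let $w\ge0$ be locally integrable on $\mathbb R$.

(a) $w\in A_1$ if, for some $A\ge1$, the mean of $w$ over each bounded interval is at most $A$ times its essential infimum there. The least such $A$ is $[w]_{A_1}$.

(b) $w\in A_1^+$ if, for some $A$, we have $\frac1{t-s}\int_s^tw\le Aw(t)$ for almost all $t$ and all $s<t$.

(c) The **widening factor** $\kappa(f)\in[1,\infty]$ is the infimum of $\tan\phi$ over all $\phi<90^\circ$ for which $f$ is $(45^\circ,\phi)$-monotone. Thus $\kappa(f)=1$ means that $f$ is SOC-monotone.

## 2 Two-Angle Monotonicity of $f$

In this section $\theta\le\phi<90^\circ$. The $(\theta,\phi)$-monotone functions form a convex cone that contains the identity and is closed under pointwise limits. Testing (1) on multiples of $e$ shows that they are nondecreasing.

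Suppose that $x_2\neq0$ and that $f$ is differentiable at $s=\lambda_1(x)$ and $t=\lambda_2(x)$. By [5] and [15, (14)], $\nabla f^{\mathcal L_\theta}(x)$ exists and equals $D(f'(s),f'(t),f^{[1]}(s,t))$. Here $D(a,b,\tau)$ is the symmetric matrix acting as $a$ on $u_x^{(1)}$, as $b$ on $u_x^{(2)}$, and as $\tau$ on their orthogonal complement. Define the closed convex cone
$$\Gamma:=\{(a,b,\tau)\mid D(a,b,\tau)\mathcal L_\theta\subseteq\mathcal L_\phi\}.$$
We start with three lemmas.

**Lemma 2.1** *Put*
$$P=a\sin2\theta\cos(\phi-\theta)+b\cos2\theta\sin(\phi-\theta),$$
$$Q=-a\sin2\theta\cos(\phi+\theta)+b\cos2\theta\sin(\phi+\theta).$$
*Then $(a,b,\tau)\in\Gamma$ if and only if*
$$b,P,Q\ge0\quad\text{and}\quad 2|\tau|\sin\theta\cos\phi\le\sqrt{bP\sin(\phi+\theta)}+\sqrt{bQ\sin(\phi-\theta)}. \tag{2}$$

*Proof* Write vectors as $(y_1,y_2,z)$, where $y_1,y_2$ are the components along $e$ and $(0,\bar x_2)$. With $\ell_\pm=y_1\sin\phi\mp y_2\cos\phi$, the cone $\mathcal L_\phi$ is given by $\ell_\pm\ge0$ and $\ell_+\ell_-\ge\cos^2\phi\,\|z\|^2$. With $v_\pm=(\cos\theta,\pm\sin\theta,0)$, the cone $\mathcal L_\theta$ is the convex hull of the vectors
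$$\xi^2v_-+\eta^2v_++2\xi\eta\sin\theta\,(0,0,z),\qquad \xi,\eta\ge0,\ \|z\|=1 .$$
Now $v_-=\sin2\theta\,(\sin\theta,-\cos\theta,0)+\cos2\theta\,v_+$ is a decomposition into eigenvectors of $D$. Hence the image of the displayed vector has
$$\ell_+=P\xi^2+b\sin(\phi-\theta)\eta^2,\qquad \ell_-=Q\xi^2+b\sin(\phi+\theta)\eta^2,$$
and its last component has norm $2|\tau|\xi\eta\sin\theta$. Both forms are nonnegative exactly when $b,P,Q\ge0$. In that case the infimum of $\ell_+\ell_-/(\xi\eta)^2$ is the square of the right side of (2). □

**Lemma 2.2** *Let $f$ be nondecreasing on $J$, $\alpha=\inf J$, $t\in J$ and $d\ge0$. If $f^{[1]}(s,t)^2\le d\,f'(s)$ for almost all $s<t$, then*
$$f^{[1]}(s,t)\le d\,\frac{t-\alpha}{s-\alpha}\quad\text{for all } s\in(\alpha,t),$$
*where the fraction is $1$ if $\alpha=-\infty$.*

*Proof* The case $d=0$ is clear. Otherwise put $F(r)=f(t)-f(t-r)$ and suppose $F(t-s)>0$. On $[t-s,t-\alpha)$ the function $-1/F$ is negative and nondecreasing, and its derivative is at least $1/(dr^2)$ almost everywhere. Therefore
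$$\frac1{F(t-s)}\ge\frac1d\Big(\frac1{t-s}-\frac1{t-\alpha}\Big),$$
which is the assertion. □

**Lemma 2.3** *Let $f$ be $(\theta,\phi)$-monotone on $J$ and let $\alpha=\inf J$.*

(a) *$(f'(s),f'(t),f^{[1]}(s,t))\in\Gamma$ whenever $f$ is differentiable at $s<t$.*

(b) *There is $C=C(\theta,\phi)$ with $f^{[1]}(s,t)\le Cf'(t)\frac{t-\alpha}{s-\alpha}$ whenever $s<t$ and $f'(t)$ exists.*

(c) *$f$ is locally absolutely continuous.*

*Proof* (a) Differentiate (1) in the directions of $\mathcal L_\theta$.

(b) For the triple $(a,b,\tau)$ in (a) we have $P,Q\le a+b$. So (2) gives $\tau^2\le Kb(a+b)$ with $K=(\sin\theta\cos\phi)^{-2}$, and hence $(\tau+b)^2\le2(K+1)b(a+b)$. Fix $t$ and apply Lemma 2.2 to $s\mapsto f(s)+f'(t)s$.

(c) We use Riesz's rising sun argument. Let $\nu$ be the singular part of the measure $df$, restricted to a compact interval $U\subset J$. For $L>0$ put
$$G(t)=\nu((-\infty,t))-Lt,\qquad G_*(t)=\inf_{s\le t}G(s),\qquad\Omega=\{G>G_*\}.$$
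For each $t\in\Omega$ there is $s\in U$ with $s<t$ and $\nu([s,t))>L(t-s)$. In particular, $\Omega$ lies within distance $\nu(\mathbb R)/L$ of $U$.

The function $G_*$ is Lipschitz and is locally constant on the open set $\Omega$. Almost everywhere off $\Omega$ we have $G_*'=G'=-L$. Integrating $G_*'$ over a large interval gives $L|\Omega|=\nu(\mathbb R)$.

For large $L$, part (b) gives $f'\ge L/C'$ almost everywhere on $\Omega$, with $C'$ independent of $L$. Thus $\nu(\mathbb R)\le C'\int_\Omega f'$. This tends to zero as $L\to\infty$, since $f'$ is locally integrable and $|\Omega|\to0$. □

**Theorem 2.1** *A function $f:J\to\mathbb R$ is $(\theta,\phi)$-monotone if and only if it is locally absolutely continuous and $(a,b,\tau)=(f'(s),f'(t),f^{[1]}(s,t))$ satisfies (2) for almost all pairs $s<t$. For $\theta=45^\circ$ this condition reads*
$$f'\ge0,\qquad f^{[1]}(s,t)\le\tan\phi\,\sqrt{f'(s)f'(t)}. \tag{3}$$

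*Proof* "⇒" This follows from Lemmas 2.1 and 2.3.

"⇐" Convolve $f$ with a nonnegative mollifier to obtain $f_\varepsilon$ on a slightly smaller interval. Its triples are averages of translated triples of $f$. By Fubini's theorem and continuity, they all belong to $\Gamma$. Hence $\nabla f_\varepsilon^{\mathcal L_\theta}(x)$ maps $\mathcal L_\theta$ into $\mathcal L_\phi$. This includes the case $x_2=0$, where the Jacobian is $f_\varepsilon'(x_1)I$. Pairing with vectors of the dual cone of $\mathcal L_\phi$ and using the mean value theorem on $[y,x]$, we obtain (1) for $f_\varepsilon$. Now let $\varepsilon\to0$.

For $\theta=45^\circ$ we have $P=a\sin(\phi+45^\circ)$ and $Q=a\sin(\phi-45^\circ)$. The right side of (2) is then $\sqrt{2ab}\sin\phi$, which gives (3). □

*Remark 2.1* At $\phi=\theta$, (2) becomes conditions (17) and (18) of [15]. The proof also shows that a $(\theta,\phi)$-monotone function is a locally uniform limit of smooth ones with positive derivative, namely $f_\varepsilon(t)+\varepsilon t$.

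On the whole line, these two-point conditions describe known classes of weights.

**Theorem 2.2** *A function $f:\mathbb R\to\mathbb R$ is $(\theta,\phi)$-monotone for some $\phi<90^\circ$ if and only if it is locally absolutely continuous and the following holds.*

(a) *For $\theta<45^\circ$: $f'\in A_1^+$.*

(b) *For $\theta=45^\circ$: $f'\in A_1$. In this case*
$$\kappa(f)\le[f']_{A_1}\le\kappa(f)^2. \tag{4}$$

(c) *For $\theta>45^\circ$: $f'\in A_1$, and there is $\gamma>\gamma_\theta:=(1-\cot^2\theta)/2$ such that $f'(s)\ge\gamma f'(t)$ for almost all pairs $s<t$.*

*Proof* As $\phi\to90^\circ$, the factor $\cos\phi$ in (2) tends to zero, and both linear forms $P,Q$ tend to
$$\cos\theta\,(2a\sin^2\theta+b\cos2\theta). \tag{5}$$

(a) Necessity follows from Lemma 2.3. Conversely, both coefficients in (5) are positive. For $\phi$ near $90^\circ$, the right side of (2) is therefore at least a fixed positive multiple of $b$. Since $\tau\le Ab$, (2) holds when $\phi$ is close enough to $90^\circ$.

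(b) If $f'\in A_1$, then $\tau\le[f']_{A_1}\min\{a,b\}$, which gives (3) and the first inequality in (4). Conversely, let $\kappa=\kappa(f)<\infty$ and let $f'(t)$ exist. Lemma 2.3(a) allows us to apply Lemma 2.2 with $d=\kappa^2f'(t)$, both to $f$ and to its reflection $-f(-\,\cdot)$. We get $f^{[1]}(s,t)\le\kappa^2f'(t)$ for every $s\ne t$. The mean of $f'$ over an interval containing $t$ is a convex combination of two such quotients. So $[f']_{A_1}\le\kappa^2$.

(c) The inequality $Q\ge0$ says $a\ge\gamma b$ with $\gamma=\cot2\theta\tan(\phi+\theta)>\gamma_\theta$. Also $P,Q\le a$, because $\cos2\theta<0$. Hence (2) implies $\tau\le C\sqrt{ab}$, and $f'\in A_1$ by Theorem 2.1 and part (b).

Conversely, (5) is a positive multiple of $a-\gamma_\theta b$. If $a\ge\gamma b$ with $\gamma>\gamma_\theta$, then $P$ and $Q$ are at least a fixed positive multiple of $a$ for $\phi$ near $90^\circ$. Together with $\tau\le[f']_{A_1}\sqrt{ab}$, this gives (2) for $\phi$ close enough to $90^\circ$. □

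Other intervals allow more functions. For instance, $-1/t$ is SOC-monotone on $(0,\infty)$, although its derivative is not integrable at zero. Call $h$ a **concave change of variable** if $h'=c^{-2}$ for a positive concave function $c$. This is the classical form of nonconstant matrix monotone functions of order two [7]. Comparing $c$ with its chord gives
$$h^{[1]}(s,t)\le\sqrt{h'(s)h'(t)},\quad\text{with equality if $c$ is affine on }[s,t]. \tag{6}$$
Thus $\kappa(h)=1$. For $\theta=45^\circ$, these functions account for the whole difference between $J$ and $\mathbb R$.

**Theorem 2.3** *Let $1\le\kappa<\infty$. A function $f:J\to\mathbb R$ has $\kappa(f)\le\kappa$ if and only if $f=g\circ h$, where $h$ is a concave change of variable on $J$ and $g:\mathbb R\to\mathbb R$ has $\kappa(g)\le\kappa$. In particular, $\kappa(f)<\infty$ exactly when $f$ is a primitive of an $A_1$ weight composed with a concave change of variable.*

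*Proof* "⇐" Since $h$ is increasing, $f^{\rm soc}=g^{\rm soc}\circ h^{\rm soc}$.

"⇒" We distinguish two cases.

*Case 1: $f$ is smooth with $f'>0$ on a compact interval $U$.* Let $c$ be the least concave majorant of $(f')^{-1/2}$ on $U$. It is continuous, agrees with $(f')^{-1/2}$ at the endpoints, and is affine on each component of the set where the two differ. Choose $h$ with $h'=c^{-2}$, put $g=f\circ h^{-1}$, and extend $g$ to $\mathbb R$ with slope one. Then $g$ is $C^1$ and $g'\ge1$.

Call the components of $\{g'>1\}$ gaps. By the equality case of (6),
$$g^{[1]}(s,t)\le\kappa\sqrt{g'(s)g'(t)} \tag{7}$$
whenever $s,t$ lie in the closure of one gap.

An arbitrary interval $[s,t]$ consists of a set where $g'=1$ and of its intersections with the gaps. Each endpoint of such an intersection is $s$, $t$, or a point where $g'=1$. Since $g'\ge1$, the mean of $g'$ on every piece is at most $\kappa\sqrt{g'(s)g'(t)}$. So (7) holds for all $s,t$, and $\kappa(g)\le\kappa$.

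*Case 2: $f$ is arbitrary.* By Remark 2.1 and Case 1, $f$ is a locally uniform limit of functions $g_j\circ h_j$ on compact intervals exhausting $J$. Fix $t_0<t_1$ in $J$. Affine changes allow us to assume $h_j(t_0)=0$ and $c_j(t_0)=1$. Positive concave functions with this normalization are locally bounded above and away from zero. Along a subsequence, $h_j$ therefore converges locally uniformly to a concave change of variable $h$.

By (4), $g_j^{[1]}(-R,R)\le\kappa^2g_j^{[1]}(0,h_j(t_1))$ for $R\ge h_j(t_1)$. The right side is bounded, and so is $g_j(0)$. Helly's theorem gives a subsequence of $g_j$ converging pointwise to some $g$, and $\kappa(g)\le\kappa$. By Lemma 2.3, $g$ is continuous. As the $g_j$ are monotone, the convergence is locally uniform, and $f=g\circ h$. □

*Example 2.1* By (4), SOC-monotone functions on $\mathbb R$ are affine. In contrast, $\operatorname{sgn}(t)|t|^r$ has a finite widening factor for $0<r\le1$, since $|t|^{r-1}\in A_1$.

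Both bounds in (4) are attained. Let $f'=\gamma>1$ on an interval $U$ and $f'=1$ elsewhere. For $U=(0,1)$ we get $\kappa(f)=[f']_{A_1}=\gamma$. For $U=(0,\infty)$ we get $\kappa(f)^2=[f']_{A_1}=\gamma$.

*Example 2.2* For $f(t)=\max\{t,0\}$, the map $f^{\mathcal L_\theta}$ is the projection onto $\mathcal L_\theta$. The nontrivial triples are $(0,1,\tau)$ with $0<\tau<1$, and (2) reduces to $\cos^2\phi\le\cos2\theta$. Hence, for $\phi<90^\circ$, the projection satisfies (1) exactly when $\sin\phi\ge\sqrt2\sin\theta$.

## 3 The Widening Factor and Matrix Monotonicity

The map $(x_1,x_2,x_3)\mapsto\begin{bmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{bmatrix}$ identifies the three-dimensional SOC with a positive semidefinite cone, and $f^{\rm soc}$ with the usual matrix function. So $\kappa(f)$ is determined by $2\times2$ matrices. We now ask what it says about larger ones.

For $m\ge2$ and $1\le p<\infty$, let $\rho_{m,p}(f)$ be the least $\rho\ge1$ such that
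$$\|f(X)-f(Y)\|_p\le\rho\operatorname{tr}(f(X)-f(Y)) \tag{8}$$
for all real symmetric $m\times m$ matrices $X\succeq Y$ with spectra in $J$. It is $\infty$ if there is no such $\rho$. For $p=2$, (8) places the increment in the circular cone with axis $I$ and $\cos\phi=1/(\rho\sqrt m)$. The equality $\rho_{m,1}(f)=1$ means matrix monotonicity of order $m$.

Let $f\in C^1$ with $f'>0$. Given distinct points $t_1,\dots,t_m$ and weights $\mu_i>0$ with sum one, define
$$k_f(s,t)=\frac{f^{[1]}(s,t)}{\sqrt{f'(s)f'(t)}},\qquad T_f=\big[\sqrt{\mu_i\mu_j}\,k_f(t_i,t_j)\big]_{i,j=1}^m .$$
The chain rule gives
$$k_{g\circ h}(s,t)=k_g(h(s),h(t))\,k_h(s,t). \tag{9}$$

**Lemma 3.1** *For such $f$, inequality (8) holds if and only if $\|T_f\|_p\le\rho$ for all choices of points and weights.*

*Proof* By the Daleckii–Krein formula [3, Theorem V.3.3], the derivative of $f$ at $\operatorname{diag}(t_i)$ in the direction $vv^T$ is $[f^{[1]}(t_i,t_j)v_iv_j]$. Divided by its trace, this matrix is orthogonally similar to $T_f$ with $\mu_i$ proportional to $f'(t_i)v_i^2$. Differentiating (8) proves necessity.

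For sufficiency, repeated points and zero weights are covered by continuity. The set $\{Z\mid\|Z\|_p\le\rho\operatorname{tr}Z\}$ is a closed convex cone, invariant under orthogonal similarity. Write $X-Y$ as a sum of matrices $vv^T$ and integrate the derivative along $[Y,X]$. □

The next two lemmas treat the two factors in Theorem 2.3.

**Lemma 3.2** *Let $h$ be a smooth concave change of variable. Then $[k_h(t_i,t_j)]=M_1-M_2$, where $M_1$ and $M_2$ are positive semidefinite with diagonal entries at most $11/2$ and $9/2$, respectively.*

*Proof* Take a bounded interval $(a,b)\subseteq J$ containing the points, and put $\chi(t)=(a+bt)/(1+t)$. Then $k_\chi=1$, and $(1+t)c(\chi(t))$ is concave. Replacing $h$ by $h\circ\chi$ and using (9), we may assume $J=(0,\infty)$.

First consider a primitive $\psi_r$ of $\min\{t^{-2},r^{-2}\}$, where $r>0$. Its kernel $k_{\psi_r}$ equals $1$ when $s,t$ lie on the same side of $r$, and equals $1+\frac{(r-s)(t-r)}{r(t-s)}$ when $s<r<t$. Put
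$$\xi(t)=\frac{t+r}{2|t-r|}\in[\tfrac12,\infty],\qquad K(s,t)=\frac1{\xi(s)+\xi(t)},\qquad\epsilon(t)=\operatorname{sgn}(t-r).$$
The Cauchy kernel $K$ is positive semidefinite, with $K(t,t)\le1$. Moreover,
$$k_{\psi_r}(s,t)=\big(1+\tfrac12K(s,t)\big)-\tfrac12\epsilon(s)K(s,t)\epsilon(t). \tag{10}$$
So $k_{\psi_r}$ is a difference of positive semidefinite kernels whose diagonals have sum at most $2$.

Next we express $w=h'$ through the functions $\psi_r'$. Since $c$ is positive and concave on $(0,\infty)$, we have $\eta:=tc'/c\in[0,1]$. Put $u=-t^3w'/2=\eta t^2w$. Then
$$u'=v+c''(t/c)^3,\qquad v:=3\eta(1-\eta)tw .$$
On an interval $[\alpha,\beta]\subset(0,\infty)$ containing the points,
$$w(t)=u(\alpha)t^{-2}+\int_\alpha^\beta\psi_r'(t)u'(r)\,dr+(1-\eta(\beta))w(\beta),$$
because both sides have the same derivative and agree at $\beta$. The first and last terms are nonnegative multiples of $\psi_\alpha'$ and $\psi_\beta'$. Thus $w=\int\psi_r'\,d(\nu_+-\nu_-)$, where $\nu_+$ consists of these two atoms and $v\,dr$, and $\nu_-=-c''(r/c)^3dr\ge0$.

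We have $v\le\frac32(t^2w)'$ and $t^{-2}v\le-\frac32w'$. Use the first bound for $r<t$ and the second for $r>t$. This gives
$$\int\psi_r'(t)\,d\nu_+\le\frac{\alpha^2w(\alpha)+\frac32\big(t^2w(t)-\alpha^2w(\alpha)\big)}{t^2}+\tfrac32\big(w(t)-w(\beta)\big)+w(\beta)\le3w(t).$$
Consequently $\int\psi_r'\,d(\nu_++\nu_-)\le5w$.

Insert (10) into $h^{[1]}=\int\psi_r^{[1]}\,d(\nu_+-\nu_-)$ and collect the terms by sign. We obtain $[k_h(t_i,t_j)]=M_1-M_2$ with positive semidefinite $M_1,M_2$ whose diagonals have sum at most $10$. The diagonals have difference $1$, and the bounds follow. □

**Lemma 3.3** *Let $g\in C^1(\mathbb R)$, $g'>0$ and $\kappa(g)\le\kappa$. Then $T_g=T'+T''$, where $T'$ is positive semidefinite with trace one and $\sigma_j(T'')\le272(\kappa-1)/j$ for all $j$.*

*Proof* Put $w=g'$ and $\delta=\kappa-\kappa^{-1}\le2(\kappa-1)$. Let $N(s,t)$ be the minimum of $w$ on the closed interval between $s$ and $t$. It is the integral over $r>0$ of the indicator that $s$ and $t$ lie in one component of $\{w>r\}$. Hence $N$ is a positive semidefinite kernel. By (4) and (3), the remainder $R=g^{[1]}-N$ satisfies
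$$0\le R(s,t)\le(1-\kappa^{-2})g^{[1]}(s,t)\le\delta\sqrt{w(s)w(t)}. \tag{11}$$
With $\omega_i=\sqrt{\mu_i/w(t_i)}$, set $T'=[\omega_i\omega_jN(t_i,t_j)]$ and $T''=[\omega_i\omega_jR(t_i,t_j)]$. Then $T'$ is as required, and $\|T''\|_2\le\delta$.

*Step 1: a partition.* Fix an integer $q\ge1$. As in [10], set aside the at most $q$ points of weight at least $1/q$. Split the others into at most $q$ consecutive groups, each of weight at most $2/q$. The convex hulls of the groups are disjoint intervals, which we call cells.

Let $E$ be the space of $y\in\mathbb R^m$ that vanish at the points set aside and satisfy $\sum_{t_i\in U}y_i\omega_i\psi(t_i)=0$ for every cell $U$ and for $\psi(t)=1,\ t,\ g(t)$. Its codimension is at most $4q$. On a block $U\times V$, a kernel that is a combination of these three functions in either variable contributes nothing to the bilinear form on $E\times E$.

*Step 2: exceptional pairs.* Call two distinct cells *close* if their distance is less than both lengths. A cell is close to at most one cell of equal or greater length on each side. So there are at most $2q$ close pairs.

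Call two distinct cells *linked* if the minimum of $w$ on the closed interval between them exceeds its minimum on each of them. If $U,V$ are linked and $\min_Vw\le\min_Uw$, then $V$ is the first cell on its side of $U$ whose minimum is at most $\min_Uw$. So there are at most $2q$ linked pairs.

Counting both orders and the diagonal, we have at most $9q$ exceptional blocks. On these we keep $R$ and use (11).

*Step 3: the other pairs.* Let $U,V$ be distinct cells that are neither close nor linked, with $|U|\le|V|$ and distance $d\ge|U|$. Since they are not linked, $N$ depends on only one variable on $U\times V$ and can be dropped.

Let $a$ minimize $w$ on $U$. For $s\in U$ and $t\in V$, put $\Delta=g^{[1]}(s,t)-g^{[1]}(a,t)$. Then
$$g^{[1]}(s,t)=g^{[1]}(a,t)+\frac{g(s)-g(t)-(s-t)g^{[1]}(a,t)}{a-t}+\Delta\,\frac{a-s}{a-t}.$$
The first two terms are combinations of $1,s,g(s)$ and can also be dropped.

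The intervals joining $t$ to $s$ and to $a$ are nested, with length ratio at most $2$. Let $N_0,R_0$ be the values of $N,R$ for the larger one. The mean of $w-N_0$ equals $R_0$ on the larger interval and lies in $[0,2R_0]$ on the smaller. Hence $|\Delta|\le R_0\le\delta\sqrt{w(s)w(t)}$, by (11) and $w(a)\le w(s)$. The remaining kernel is therefore bounded by $\delta\,(|U|/d)\sqrt{w(s)w(t)}$.

For fixed $U$, the $l$th such cell $V$ on either side has $d\ge l|U|$. The sum of $(|U|/d)^2$ over all these blocks, in both orders, is thus at most $4q\sum_l l^{-2}<7q$.

*Step 4: singular values.* We have found a matrix $Z$ with the same bilinear form as $T''$ on $E\times E$ and
$$\|Z\|_2^2\le(9q+7q)\,\delta^2(2/q)^2=64\delta^2/q .$$
If $\Pi$ is the orthogonal projection onto $E$, then $T''-\Pi Z\Pi=T''-\Pi T''\Pi$ has rank at most $8q$. Therefore $\sigma_{9q}(T'')\le\sigma_q(\Pi Z\Pi)\le8\delta/q$. Taking $q=\lfloor j/9\rfloor\ge j/17$ gives $\sigma_j(T'')\le136\delta/j$ for $j\ge9$. For $j\le8$, use $\|T''\|_2\le\delta$. □

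The first theorem of this section concerns circular target cones.

**Theorem 3.1** *Let $\kappa(f)\le\kappa<\infty$. For $m\times m$ matrices $X\succeq Y$ with spectra in $J$, the increment $f(X)-f(Y)$ lies in the circular cone with axis $I$ and*
$$\tan\phi=\kappa\sqrt{m-1}.$$
*No smaller angle works for all such $f$.*

*Proof* By Remark 2.1 we may take $f$ smooth with $f'>0$. Since $0\le k_f\le\kappa$ and $k_f(t,t)=1$,
$$\|T_f\|_2^2\le\sum\mu_i^2+\kappa^2\Big(1-\sum\mu_i^2\Big)\le\frac{1+(m-1)\kappa^2}{m}.$$
Apply Lemma 3.1 and the relation $\tan^2\phi=m\rho^2-1$.

For sharpness, take $\mu_i=1/m$ and a continuous $f'$ with values in $[1,\kappa]$, equal to $1$ at the $t_i$ and to $\kappa$ outside small neighborhoods of them. Then $\kappa(f)\le\kappa$, and equality is approached as the neighborhoods shrink. □

We now turn to all Schatten norms. Put $\zeta_{m,p}=(\sum_{j\le m}j^{-p})^{1/p}$. Then $\log m\le\zeta_{m,1}\le1+\log m$, and $\zeta_{m,p}\le p/(p-1)$ for $p>1$.

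**Theorem 3.2** *For every open interval $J$ and all $m\ge2$, $1\le p<\infty$ and $1\le\kappa<\infty$,*
$$\max\Big\{1,\frac{(\kappa-1)\zeta_{m,p}}{18\pi}\Big\}\le\sup_{\kappa(f)\le\kappa}\rho_{m,p}(f)\le10+2720\,(\kappa-1)\zeta_{m,p}.$$

*Proof* *Upper bound.* Write $f=g\circ h$ as in Theorem 2.3. For fixed $X,Y$, inequality (8) passes to locally uniform limits. By Remark 2.1 and mollification of $c$, we may therefore assume that $g$ and $h$ are smooth with positive derivatives.

By (9) and Lemma 3.2, $T_f=(M_1-M_2)\odot T_g$. Here $\odot$ is the entrywise product, and $T_g$ is formed at the points $h(t_i)$. For positive semidefinite $M$ one has $\|M\odot Z\|_p\le(\max_iM_{ii})\|Z\|_p$; see [1]. Lemma 3.3 now gives
$$\|T_f\|_p\le10\|T_g\|_p\le10\big(1+272(\kappa-1)\zeta_{m,p}\big),$$
and Lemma 3.1 applies.

*Lower bound.* Take $t_0\in J$, $t_j=t_0+\varepsilon^{m-j+1}$ and $\mu_j=1/m$ for $1\le j\le m$. Choose a continuous $f'$ with values in $[1,\kappa]$ and $f'(t_j)=1$. For odd $j$, let $f'=1$ on $(t_{j-1},t_j)$. For even $j$, let $f'=\kappa$ on all but a fraction $\varepsilon$ of this interval. Then $\kappa(f)\le\kappa$, and as $\varepsilon\to0$,
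$$mT_f\to M:=\mathbf 1\mathbf 1^T+(\kappa-1)G .$$
Here $G_{ij}=1$ if $i\ne j$ and $\max\{i,j\}$ is even, and $G_{ij}=0$ otherwise.

All entries of $M$ are at least one, so $\|M\|_p\ge m$. Hence $(\kappa-1)\|G\|_p\le\|M\|_p+m\le2\|M\|_p$.

Let $q=\lfloor m/2\rfloor\ge m/3$. The even rows and the first $q$ odd columns of $G$ form the $q\times q$ triangular matrix $B$ of ones. Its singular values are
$$\sigma_j(B)=\Big(2\sin\frac{(2j-1)\pi}{4q+2}\Big)^{-1}\ge\frac q{\pi j}.$$
Thus $\|G\|_p\ge q\zeta_{q,p}/\pi\ge m\zeta_{m,p}/(9\pi)$, and Lemma 3.1 gives the lower bound. □

**Corollary 3.1** *Let $f:J\to\mathbb R$ be arbitrary.*

(a) *If $f$ is SOC-monotone, then $\|f(X)-f(Y)\|_1\le10\operatorname{tr}(f(X)-f(Y))$ for all symmetric $X\succeq Y$ with spectra in $J$, whatever their size.*

(b) *For $1<p<\infty$, we have $\sup_m\rho_{m,p}(f)<\infty$ if and only if $\kappa(f)<\infty$. For $J=\mathbb R$, this holds exactly when $f$ is a primitive of an $A_1$ weight.*

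*Proof* Part (a) and sufficiency in (b) follow from Theorem 3.2. If (8) holds for $m=2$, the identification with $\mathbb R^3$ shows that the increments $z$ of $f^{\rm soc}$ along the SOC satisfy $\|z\|\le2\rho z_1$. So $\kappa(f)<\infty$. The last statement is Theorem 2.2(b). □

The next example shows that (b) fails at $p=1$, however small the widening is.

*Example 3.1* Let $f(t)=\max\{t,\gamma t\}$ with $\gamma>1$, so that $\kappa(f)=\sqrt\gamma$. Take $t_j=(-1)^j\varepsilon^{m-j+1}$ and equal weights. The necessity part of Lemma 3.1 applies, since $f$ is smooth near these points. With $q$ and $B$ as above, the even rows and first $q$ odd columns of $mT_f$ tend to $\gamma^{-1/2}(\mathbf 1\mathbf 1^T+(\gamma-1)B)$. Hence $\rho_{m,1}(f)$ grows like $\log m$ for this one function.

## 4 Conclusions

For $\theta\le45^\circ$, the two notions of monotonicity in [15] are the ends of one scale, indexed by the angle of the target cone. On the line, the functions that need less than a half-space are the primitives of $A_1^+$ or $A_1$ weights, according as $\theta<45^\circ$ or $\theta=45^\circ$.

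For the second-order cone, the least target angle is read off from $2\times2$ matrices, but it controls matrices of every size. Every angle below $90^\circ$ gives bounds independent of the size in each Schatten norm with $p>1$. Only the angle $45^\circ$ guarantees such a bound in the trace norm.

Two questions remain open here. We have not determined the best constant in Corollary 3.1(a). For $J\ne\mathbb R$ it exceeds $1$ by [8], and it is at most $10$. Also, for $\theta<45^\circ$ on a general interval we have the exact criterion of Theorem 2.1, but no factorization corresponding to Theorem 2.3.
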